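# One Rigid Configuration of Anchors Detects Convexity in the Constrained Fermat–Torricelli–Weber Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained Fermat–Torricelli–Weber problem asks for a point of a set $C$ in a real Hilbert space with the least weighted sum of distances to $m$ anchors. It has a unique solution when $C$ is closed and convex and the anchors are not collinear. We prove a strong converse. Fix any positive weights and one non-collinear configuration. If $C$ is closed and every congruent copy of this configuration has at most one solution, then $C$ is convex. Existence of solutions is not assumed. In infinite dimension the statement fails for a single anchor, and it fails if the configuration is only translated and dilated. Section 2 develops a method for producing two exact solutions without compactness. It also shows that freely placed anchors can force two solutions whose distance exceeds any number below $\sqrt2$ times the Hausdorff distance from $C$ to its convex hull, and that $\sqrt2$ is optimal. Section 3 proves the converse.

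**Key Words.** Fermat–Weber problem in Hilbert spaces · Nonconvex constraint · Chebyshev sets · Uniqueness of solutions · Weiszfeld mapping

## 1. Introduction and Preliminary

The problem of minimizing a sum of distances goes back to Fermat and Torricelli, and its weighted form entered location theory through Weber. Its best known numerical method is due to Weiszfeld [12]; see Kuhn [9] and Beck and Sabach [3].

Let $H$ be a real Hilbert space of dimension at least two, and fix weights $w_1,\dots,w_m>0$ with $\sum w_i=1$. For a *configuration* of anchors $a=(a_1,\dots,a_m)\in H^m$ and a nonempty set $C\subset H$, consider
$$
\min\Big\{f_a(x)=\sum_{i=1}^m w_i\|x-a_i\|\ \Big|\ x\in C\Big\}.\tag{FTW}
$$
For closed convex $C$ and non-collinear anchors, Nguyen [10] proved that the solution exists, is unique, and depends continuously on $a$.

Whether convexity is necessary is a classical question when $m=1$. A set in which every point of $H$ has exactly one nearest point is called a *Chebyshev set*. Bunt and Motzkin showed that such sets are convex in Euclidean space. In Hilbert space, convexity follows if minimizing sequences converge (Efimov and Stechkin [6]) or if the projection is continuous (Asplund [1]); see the survey [2]. On the other hand, Klee [8] found closed nonconvex sets in which every point has at most one nearest point. The recent preprint [13] constructs nonconvex Chebyshev sets in every infinite-dimensional Hilbert space.

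The work closest to ours is Borodin's [4, 5]. He introduced *$N$-Chebyshev sets* by imposing existence and uniqueness conditions on (FTW), with equal weights, for all $N$-tuples of anchors. He proved that for $N\ge2$ they are convex in every smooth uniformly convex Banach space.

In this work we ask whether **one rigid configuration** is enough. For example, suppose that every equilateral triangle of side $1$ has at most one constrained Fermat point in a closed set $C$. Must $C$ be convex?

A *congruent copy* of $a$ is a configuration $Ra+u=(Ra_i+u)_i$, where $R$ is an orthogonal operator and $u\in H$. Call $a$ *admissible* if its anchors are not all equal and $f_a$ has only one minimizer on $H$. Non-collinear configurations are admissible by strict convexity [10]. So are two distinct anchors with unequal weights.

Our main result, Theorem 3.3, says that **for any admissible $a$, a closed set $C$ is convex if and only if (FTW) has at most one solution for each congruent copy of $a$.** In infinite dimension, no other configurations have this property. Compared with the Hilbert space case of [4, 5], we use one configuration instead of all, allow arbitrary weights, and drop the existence assumption. Theorem 2.6 is a sharp quantitative companion for freely placed anchors.

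We now fix notation. For $D\subset H$, put
$$
V_D(a)=\inf_D f_a,\qquad S_D(a)=\{x\in D\mid f_a(x)=V_D(a)\}.
$$
The finite set $\Lambda(a)=\{f_a(a_1),\dots,f_a(a_m)\}$ is the same for all congruent copies of $a$. The distance from $x$ to $C$ is $d(x;C)$. Away from the anchors, the Weiszfeld mapping $T$ is given by
$$
L(x)=\sum_i\frac{w_i}{\|x-a_i\|},\qquad T(x)=\frac1{L(x)}\sum_i\frac{w_ia_i}{\|x-a_i\|},
$$
and we set $T(a_i)=a_i$. We write $f=f_a$ when $a$ is fixed.

**Remark 1.1.** The following facts are standard.

(a) The function $f_a$ is convex, coercive and $1$-Lipschitz. Moreover $f_{a+u}(x)=f_a(x-u)$ and $|f_a-f_b|\le\max_i\|a_i-b_i\|$.

(b) The mapping $T$ is continuous on $H$, with values in the compact set $\operatorname{co}\{a_1,\dots,a_m\}$. Away from the anchors, $\nabla f(x)=L(x)(x-T(x))$.

(c) If $x$ is not an anchor, the inequality $\|v+h\|\le(\|v+h\|^2+\|v\|^2)/(2\|v\|)$ gives
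$$
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12L(x)\|h\|^2\qquad(h\in H).\tag{1.1}
$$
In particular, $f(T(x))\le f(x)-\frac12L(x)\|x-T(x)\|^2$.

We use two variational principles.

**Theorem 1.2** (Ekeland [7]). *If $\Phi:H\to\mathbb R$ is continuous and bounded above and $\eta>0$, there is $u$ with $\Phi(v)\le\Phi(u)+\eta\|v-u\|$ for all $v$.*

**Theorem 1.3** (Stegall [11]). *Let $A$ be a nonempty closed bounded subset of a Hilbert space. For a dense set of continuous linear functionals, every maximizing sequence in $A$ converges.*

Identify the affine function $\ell(u)=\langle\xi,u\rangle+\beta$ with $(\xi,\beta)\in H\times\mathbb R$. For a nonempty closed bounded $A\subset H\times\mathbb R$, put
$$
\sigma_A(u)=\sup_{\ell\in A}\ell(u),\qquad A(u,\delta)=\{\ell\in A\mid\ell(u)\ge\sigma_A(u)-\delta\}.
$$
We say that $u$ *exposes* $A$ if $\operatorname{diam}A(u,\delta)\to0$ as $\delta\downarrow0$. The supremum is then attained.

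The points exposing $A$ form a dense $G_\delta$ subset of $H$. Density follows from Theorem 1.3 by rescaling functionals close to $(u,1)$. The $G_\delta$ property holds because having some $A(u,\delta)$ of diameter less than $1/n$ is an open condition on $u$.

## 2. Analysis

### 2.1. Convergence of minimizing sequences and convexity

**Lemma 2.1.** *If $a$ is admissible, there is $\kappa>0$ such that*
$$
f(x)^2+f(y)^2-2f\big(\tfrac{x+y}2\big)^2\ge\kappa\|x-y\|^2\qquad(x,y\in H).\tag{2.1}
$$

**Proof.** Let $x$ be different from the anchors and let $\|v\|=1$. Put $r_i=\|x-a_i\|$, and let $\theta_i\in[0,\pi]$ be the angle between $v$ and $x-a_i$. Differentiating in the direction $v$ and using the Cauchy–Schwarz inequality, we get
$$
\tfrac12(f^2)''=\Big(\sum w_i\cos\theta_i\Big)^2+\Big(\sum w_ir_i\Big)\sum\frac{w_i\sin^2\theta_i}{r_i}
\ge\Big(\sum w_i\cos\theta_i\Big)^2+\Big(\sum w_i\sin\theta_i\Big)^2.
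$$
It suffices to bound the right side below by a positive constant. This gives (2.1) on lines that miss the anchors, and then everywhere by continuity.

Suppose that the right side tends to $0$ along $(x_n,v_n)$. After passing to a subsequence, the indices split into sets $I_+$ and $I_-$, each of weight $1/2$, with $\cos\theta_i\to\pm1$ on $I_\pm$. For $i\in I_+$ and $j\in I_-$,
$$
\langle a_j-a_i,v_n\rangle=r_i\cos\theta_i-r_j\cos\theta_j=(1-o(1))(r_i+r_j).
$$
Hence $a_i\ne a_j$. Since $r_i+r_j\ge\|a_j-a_i\|$, it also follows that $v_n\to(a_j-a_i)/\|a_j-a_i\|$.

This limit cannot depend on $(i,j)$. So the anchors lie on a line, and those in $I_+$ strictly precede those in $I_-$. The gradient of $f$ vanishes on the gap between the two groups, contradicting admissibility. ∎

The next result is the analogue of the Efimov–Stechkin theorem [6]. It uses only translations.

**Proposition 2.2.** *Let $a$ be admissible and let $C$ be nonempty and closed. Then $C$ is convex if and only if, for every $u\in H$, every minimizing sequence of $f_{a+u}$ on $C$ converges.*

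**Proof.** If $C$ is convex, minimizing sequences are Cauchy by (2.1).

Conversely, let $q=\sum\lambda_kx_k$ be a convex combination of points of $C$. Put $V(u)=V_C(a+u)$ and
$$
\Phi(u)=V(u)^2-f(q-u)^2.
$$
For large $\|u\|$, inequality (1.1) gives
$$
V(u)\le\sum\lambda_kf(x_k-u)\le f(q-u)+\tfrac12L(q-u)\sum\lambda_k\|x_k-q\|^2.
$$
Both $L$ and $fL$ are bounded outside a large ball, so $\Phi$ is bounded above.

Given $\eta>0$, choose $u$ by Theorem 1.2. Let $z$ be the solution for $a+u$, and put $h=z-q$ and $g(x)=f(x-u)^2$. For $0<t\le1/2$, let $z_t$ be the solution for $a+u-th$. As $t\downarrow0$, these points are minimizing for $a+u$, so $z_t\to z$. The choice of $u$ gives
$$
g(z_t+th)-g(z_t)\le V(u-th)^2-V(u)^2\le g(q+th)-g(q)+\eta t\|h\|.
$$
By convexity of $g$, the left side is at least $2t[g(z_t)-g(z_t-h/2)]$, and $g(q+th)-g(q)\le2t[g(q+h/2)-g(q)]$. Divide by $t$ and let $t\downarrow0$. Then (2.1) yields $2\kappa\|h\|^2\le\eta\|h\|$.

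Thus $d(q;C)\le\eta/(2\kappa)$ for every $\eta>0$, and $q\in C$. ∎

### 2.2. The existence of two solutions

As the anchors move, the optimal value may pass from one part of the constraint set to another. The two parts then tie somewhere, but neither infimum need be attained at a given tie. We show that both are attained at some tie. For one anchor, this is related to Vlasov's connectedness theorems for Chebyshev sets (see [2]).

**Lemma 2.3.** *Let $A_1,A_2\subset H\times\mathbb R$ be nonempty, closed and bounded, and put $\sigma=\max(\sigma_{A_1},\sigma_{A_2})$. Suppose that on an open ball $B$ the function $\sigma_{A_1}-\sigma_{A_2}$ vanishes identically or takes both signs. Then there are $u\in B$ and $\ell_j\in A_j$ with $\ell_1(u)=\ell_2(u)=\sigma(u)$.*

**Proof.** In the first case, take a point of $B$ that exposes both sets.

In the second case, call a triple $(U,P_1,P_2)$ *good* if:

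- $U\subset B$ is open and convex, and each $P_j\subset A_j$ is nonempty and closed;
- $\max(\sigma_{P_1},\sigma_{P_2})=\sigma$ on $U$;
- $\sigma_{P_1}-\sigma_{P_2}$ takes both signs on $U$.

The triple $(B,A_1,A_2)$ is good. We claim that, given a good triple and $\eta>0$, there is a good triple $(U',P_1',P_2)$ with
$$
\overline{U'}\subset U,\qquad P_1'\subset P_1,\qquad\operatorname{diam}P_1'\le\eta.
$$

Let $W=\{u\in U\mid\sigma_{P_1}(u)>\sigma_{P_2}(u)\}$. Let $Q_0$ consist of those $\ell\in P_1$ that equal $\sigma$ at some point of $W$, and let $Q=\overline{Q_0}$. The points exposing $P_1$ are dense, so $\sigma_Q=\sigma$ on $W$. Hence $(U,Q,P_2)$ is good.

Choose $u_1\in U$ that exposes $Q$ and satisfies $\sigma_Q(u_1)<\sigma_{P_2}(u_1)$. Choose $\delta>0$ so that $P_1'=Q(u_1,2\delta)$ has diameter at most $\eta$. Then choose $\ell_0\in Q_0$ and $u_0\in W$ with
$$
\ell_0(u_1)>\sigma_Q(u_1)-\delta,\qquad\ell_0(u_0)=\sigma(u_0).
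$$
Put $u_t=(1-t)u_0+tu_1$. Comparing values at $u_0$ and $u_1$, we find
$$
\ell(u_t)\le\ell_0(u_t)-t\delta\qquad(\ell\in Q\setminus P_1',\ 0\le t\le1).
$$
Fix $t\in(0,1)$ with $u_t\in W$. The slopes of the functions in $Q$ are bounded. So on a sufficiently thin convex open neighborhood $U'$ of $[u_t,u_1]$, with $\overline{U'}\subset U$, every $\ell\in Q\setminus P_1'$ satisfies $\ell\le\ell_0$. Since $\ell_0\in P_1'$, we get $\sigma_{P_1'}=\sigma_Q$ on $U'$. The two signs occur at $u_t$ and $u_1$, and the claim follows.

Apply the claim alternately to the two sets. We obtain nested good triples $(U^n,P_1^n,P_2^n)$ with $\overline{U^{n+1}}\subset U^n$, in which $P_j^n$ shrinks to a point $\ell_j\in A_j$. Thus $\sigma_{P_j^n}\to\ell_j$ uniformly on $B$.

Each $U^n$ contains a zero $v_n$ of $\sigma_{P_1^n}-\sigma_{P_2^n}$. Let $u$ be a weak cluster point of $(v_n)$. Then $\ell_1(u)=\ell_2(u)$. By convexity, $u\in\overline{U^{n+1}}\subset U^n$ for every $n$, so $\max(\ell_1(u),\ell_2(u))=\sigma(u)$. ∎

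**Proposition 2.4.** *Let $a$ be any configuration, and let $D=D_1\cup D_2$ with $D_1,D_2$ nonempty and closed. Let $U\subset H$ be open and connected. Suppose that*

i) *$V_D(a+u)\notin\Lambda(a)$ for all $u\in U$;*

ii) *$V_{D_1}(a+u)-V_{D_2}(a+u)$ takes both signs on $U$.*

*Then, for some $u\in U$, the set $S_D(a+u)$ meets both $D_1$ and $D_2$.*

**Proof.** Write $V_j(u)=V_{D_j}(a+u)$. Either $V_1=V_2$ on some ball, or the relative closures of $\{V_1<V_2\}$ and $\{V_1>V_2\}$ cover $U$ and therefore intersect. After a translation, we may thus assume that $0\in U$ and that, on every small ball about $0$, the function $V_1-V_2$ vanishes or takes both signs.

Put $c=V_1(0)=V_2(0)$. Choose $\rho>0$ such that $B=\{\|u\|<\rho\}\subset U$ is such a ball and $|c-f(a_i)|\ge5\rho$ for all $i$. For $u\in B$, the infimum defining $V_j(u)$ can be restricted to the bounded set
$$
Z_j=\{z\in D_j\mid f(z)\le c+3\rho\}.
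$$
If $z\in Z_j$ and $v\in B$, then $|f(z-v)-c|\le4\rho$. Hence $\|z-v-a_i\|\ge\rho$ for all $i$, and $L(z-v)\le1/\rho$.

In the spirit of Asplund's convex function [1], introduce the affine functions
$$
\ell_{z,v}(u)=\frac{\|u\|^2-\|u-v\|^2}{\rho}-f(z-v)+\langle\nabla f(z-v),u-v\rangle.
$$
By (1.1),
$$
\ell_{z,v}(u)\le\frac{\|u\|^2}\rho-f(z-u)-\frac{\|u-v\|^2}{2\rho},\tag{2.2}
$$
with equality when $v=u$. Let $A_j$ be the closure of $\{\ell_{z,v}\mid z\in Z_j,\ v\in B\}$. This set is bounded, and $\sigma_{A_j}(u)=\|u\|^2/\rho-V_j(u)$ on $B$.

By Lemma 2.3, there is $u\in B$ such that $V_1(u)=V_2(u)$ and each $\sigma_{A_j}(u)$ is attained, say at $\ell_j$. Fix $j$ and write $\ell_j=\lim\ell_{z_n,v_n}$. By (2.2), $v_n\to u$ and $f(z_n-u)\to V_j(u)$.

The slopes $2v_n/\rho+\nabla f(z_n-v_n)$ converge, so $\nabla f(x_n)$ converges, where $x_n=z_n-v_n$. Now
$$
x_n=T(x_n)+\frac{\nabla f(x_n)}{L(x_n)}.
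$$
Here $T(x_n)$ stays in a compact set, and $L(x_n)$ stays in a compact subinterval of $(0,\infty)$. Hence a subsequence of $(z_n)$ converges. Its limit lies in $D_j\cap S_D(a+u)$. ∎

### 2.3. The distance between two solutions

In this subsection the anchors may be placed freely. We measure nonconvexity by
$$
\nu(C)=\sup_{q\in\operatorname{co}C}d(q;C)\in[0,\infty],
$$
and put $N_\eta(p)=\{z\in C\mid\|z-p\|\le d(p;C)+\eta\}$. The next lemma combines Theorem 1.2 with the variance argument familiar from Jung's theorem.

**Lemma 2.5.** *If $0<\delta<\sqrt2\,\nu(C)$, there is $p$ with $\operatorname{diam}N_\eta(p)>\delta$ for all $\eta>0$.*

**Proof.** Choose a convex combination $q=\sum\lambda_kx_k$ of points of $C$ and $\theta>0$ with $\sqrt2\,(d(q;C)-2\theta)>\delta$. The function
$$
\Phi(p)=d(p;C)^2-\|p-q\|^2=\inf_{z\in C}\big(\|z\|^2-\|q\|^2-2\langle p,z-q\rangle\big)
$$
is bounded above by $\sum\lambda_k\|x_k-q\|^2$. Choose $p$ by Theorem 1.2 with constant $\theta$.

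Fix $\eta>0$. At points close to $p$, the infimum can be restricted to $N_\eta(p)$. If $d(q;\operatorname{co}N_\eta(p))>\theta$, there is a unit vector $v$ with $\langle z-q,v\rangle\ge\theta$ on $N_\eta(p)$. Then $\Phi(p-tv)\ge\Phi(p)+2\theta t$ for small $t>0$, contrary to the choice of $p$.

So some convex combination $\bar z=\sum\mu_kz_k$ of points of $N_\eta(p)$ satisfies $\|\bar z-q\|<2\theta$. Therefore
$$
(\operatorname{diam}N_\eta(p))^2\ge\sum_{k,l}\mu_k\mu_l\|z_k-z_l\|^2=2\sum_k\mu_k\|z_k-\bar z\|^2>\delta^2.\qquad∎
$$

**Theorem 2.6.** *Let $m\ge2$, let $C$ be closed, and let $0<\delta<\sqrt2\,\nu(C)$. For any positive weights there are distinct anchors outside $C$, non-collinear if $m\ge3$, for which (FTW) has two solutions at distance greater than $\delta$. In infinite dimension, the constant $\sqrt2$ cannot be increased.*

**Proof.** Apply Lemma 2.5 to some $\delta_1\in(\delta,\sqrt2\,\nu(C))$. The resulting point $p$ is not in $C$, since otherwise $\operatorname{diam}N_\eta(p)\le2\eta$. After a translation and a rescaling, assume that $p=0$ and $d(0;C)=1$. Write $\hat z=z/\|z\|$.

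For small $\varepsilon>0$, choose $x_\pm\in N_{\varepsilon^3}(0)$ with $\|x_+-x_-\|>\delta_1$. Then
$$
\hat x_\pm=y\pm he,\qquad\|e\|=1,\quad y\perp e,\quad2h\ge\delta_1-2\varepsilon^3.
$$
Fix distinct numbers $t_i$ with $\sum w_it_i=0$ and $\sum w_it_i^2=1$. Choose distinct anchors $a_i$ within $\varepsilon^3$ of $\varepsilon t_ie+\varepsilon^2y$, non-collinear if $m\ge3$. Let $U$ be the open $\varepsilon^3$-neighborhood of the segment $\{\varepsilon^2se\mid|s|\le\sqrt\varepsilon\}$.

Let $u$ be within $\varepsilon^3$ of the point $\varepsilon^2se$ of this segment. Taylor's formula gives, uniformly for $1\le\|z\|\le2$,
$$
f_{a+u}(z)=\|z\|-\varepsilon^2\langle\hat z,y+se\rangle+\varepsilon^2\frac{1-\langle\hat z,e\rangle^2}{2\|z\|}+O(\varepsilon^3).
$$
Call $z\in C$ *nearly optimal* if $f_{a+u}(z)\le V_C(a+u)+\varepsilon^3$. Comparison with $x_+$ shows first that such a point has $\|z\|\le2$, and then that $\|z\|=1+O(\varepsilon^2)$. Write $\hat z=z'+\zeta e$ with $z'\perp e$. For nearly optimal points, and also for $x_\pm$, we obtain
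$$
f_{a+u}(z)=\|z\|+\tfrac12\varepsilon^2\big(\|z'-y\|^2-\|y\|^2-2s\zeta\big)+O(\varepsilon^3).
$$
Comparing a nearly optimal $z$ with the better of $x_\pm$, and using $\|z\|\ge1$, gives
$$
\|z'-y\|^2-2s\zeta\le-2|s|h+O(\varepsilon).\tag{2.3}
$$
Consequently $z'=y+o(1)$ and $|\zeta|=h+o(1)$, uniformly as $\varepsilon\to0$.

Put $D_\pm=\{z\in C\mid\pm\langle z,e\rangle\ge0\}$. For $s=\pm\sqrt\varepsilon$, inequality (2.3) gives $\pm\zeta\ge h-O(\sqrt\varepsilon)>0$, so $D_\mp$ contains no nearly optimal point. Hence $V_{D_+}(a+u)-V_{D_-}(a+u)$ takes both signs on $U$. Also $V_C(a+u)=1+o(1)$, whereas the elements of $\Lambda(a)$ are $O(\varepsilon)$.

Proposition 2.4 yields $u\in U$ and solutions $z_\pm\in D_\pm$. They satisfy $z_\pm=y\pm he+o(1)$, so their distance exceeds $\delta$ for small $\varepsilon$. The anchors $a_i+u$ have norm $O(\varepsilon)$, so they lie outside $C$.

For sharpness, let $C$ be an infinite orthonormal set. Its diameter is $\sqrt2$. The average of $n$ of its points is at distance $\sqrt{1-1/n}$ from $C$, so $\nu(C)\ge1$. ∎

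## 3. Rotation of a rigid configuration

### 3.1. Description

Let $a$ be admissible, let $C$ be nonempty and closed, and assume that
$$
S_C(b)\text{ has at most one point for every congruent copy }b\text{ of }a.\tag{U}
$$
Put $f=f_a$ and $c=V_C(a)$. If a solution for $a$ exists, denote it by $z^\circ$. Call a minimizing sequence *escaping* if it has no convergent subsequence.

**Throughout this subsection we suppose that an escaping sequence exists.** We will tilt the anchors slightly into a new direction $e$. This lowers the objective at two points of $C$ on opposite sides of $e^\perp$, but hardly lowers it on $e^\perp$. In Section 3.2, Proposition 2.4 will then contradict (U).

**The center of rotation.** An escaping sequence is bounded, and is eventually bounded away from any given compact set. Let $\mathcal T$ be the set of limits of $T(z_n)$, over all escaping sequences for which the limit exists. It is nonempty by Remark 1.1(b). By Remark 1.1(c), $f<c$ on $\mathcal T$, so $\mathcal T\cap C=\emptyset$. There are two cases. In each, $E$ denotes the linear span of the anchors after the origin has been chosen.

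- **Case I: $\mathcal T$ contains two points $T_+\ne T_-$.** Put the origin at their midpoint, and let $e_0=T_+/\|T_+\|\in E$. Choose escaping sequences $(z_n^\pm)$ with $T(z_n^\pm)\to T_\pm$. Set $k=1$.
- **Case II: $\mathcal T$ is a single point.** Put the origin there. The anchors are not all equal, so we can choose a unit vector $e_0\in E$. Let $(z_n^+)$ and $(z_n^-)$ be any escaping sequences. Set $k=2$.

The numbers $t_i=\langle a_i,e_0\rangle$ are not all zero. Define
$$
\tau(z)=\sum_i\frac{w_it_i}{\|z-a_i\|}=L(z)\langle T(z),e_0\rangle.
$$
In Case I, $\liminf(\pm\tau(z_n^\pm))>0$. In Case II, both $T$ and $\tau$ tend to $0$ along every escaping sequence.

**The set $D$.** Call Case II *exceptional* if $z^\circ$ exists and $T(z^\circ)\ne0$. In all other situations, put $D=C$.

In the exceptional case, choose $\beta>0$ so that $T$ is bounded away from $0$ on the closed ball of radius $\beta$ about $z^\circ$. Every escaping sequence eventually stays outside this ball. By (2.1), after decreasing $\beta$ and dropping finitely many terms,
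$$
f\big(\tfrac12(z_n^++z^\circ)\big)\le c-2\beta\qquad\text{for all }n.\tag{3.1}
$$
Put
$$
D=\{z\in C\mid\|z-z^\circ\|\ge\beta\},\qquad D^\circ=\{z\in C\mid\|z-z^\circ\|\le\beta\}.
$$
We may assume that $z_n^\pm\in D$. By (U), every sequence in $D$ along which $f\to c$ is escaping. In particular, with $\inf\emptyset=+\infty$,
$$
\inf_{D\cap D^\circ}f>c.\tag{3.2}
$$

In Case II, exceptional or not, the following holds:

$(*)$ *If $z_n\in D$ and $f(z_n)\to c$, then $(z_n)$ is eventually bounded away from the anchors, and $\tau(z_n)\to0$.*

Indeed, every subsequence either is escaping or has a further subsequence converging to $z^\circ$. The latter requires $T(z^\circ)=0$. Since $0\notin C$ and $T$ fixes the anchors, $z^\circ$ is then not an anchor, and $\tau(z^\circ)=0$.

**The plane of rotation.** After passing to subsequences, there are $\alpha>0$ and unit vectors $e_n\perp E$, $n\ge1$, with
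$$
\pm\langle z_n^\pm,e_n\rangle\ge\alpha.\tag{3.3}
$$
To see this, let $y_n^\pm$ be the components of $z_n^\pm$ in $E^\perp$. They have no convergent subsequence, because $E$ is finite-dimensional. So we may assume, for some $\delta>0$, that $\|y_n^+\|\ge\delta$, that $y_n^-\to y$ weakly, and that $\|y_n^--y\|\ge2\delta$.

Then $\liminf d(y_n^-;F)\ge2\delta$ for every fixed finite-dimensional subspace $F$. Thinning out $(z_n^-)$, we get $d(y_n^-;\mathbb Ry_n^+)\ge\delta$. The angle $\varphi_n$ between $y_n^+$ and $y_n^-$ is therefore bounded away from zero. Let $e_n$ be the unit vector in the direction $y_n^+/\|y_n^+\|-y_n^-/\|y_n^-\|$. Then $\pm\langle z_n^\pm,e_n\rangle=\|y_n^\pm\|\sin(\varphi_n/2)$, which gives (3.3).

**The rotation.** Given $\varepsilon>0$ and $n$, write $e=e_n$ and $z^\pm=z_n^\pm$. Let $R$ rotate the plane spanned by $e_0,e$ through the angle $\varepsilon$ and fix its orthogonal complement. Thus
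$$
Ra_i=a_i-t_i(1-\cos\varepsilon)e_0+t_i(\sin\varepsilon)e,\qquad\|Ra_i-a_i\|\le\varepsilon|t_i|.
$$
Put $g_s=f_{Ra+se}$ for $s\in\mathbb R$.

**Lemma 3.1.** *There are $\gamma,K>0$ and $s_0\in(0,1]$ such that the following hold for all sufficiently small $\varepsilon>0$ and all $n\ge n(\varepsilon)$:*

i) *$g_s(z^\pm)\le c-\gamma\varepsilon^k-\gamma|s|$ whenever $0\le\pm s\le s_0$;*

ii) *$g_s(z)\ge f(z)-K\varepsilon^2$ whenever $\langle z,e\rangle(s+t_i\sin\varepsilon)\le0$ for all $i$;*

iii) *$g_s(z)\ge c-\frac12\gamma\varepsilon^k-\gamma|s|$ whenever $z\in D\cap e^\perp$ and $|s|\le s_0$.*

**Proof.** All constants below are independent of $\varepsilon$ and $n$. Put $r_i=\|z-a_i\|$. Since $\|Ra_i\|=\|a_i\|$, expanding the square gives
$$
\|z-Ra_i-se\|^2=r_i^2+t_i\mu-2s\langle z,e\rangle+s^2,\tag{3.4}
$$
where
$$
\mu=2(1-\cos\varepsilon)\langle z,e_0\rangle+2(s-\langle z,e\rangle)\sin\varepsilon.
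$$
If the $r_i$ lie in a compact subinterval of $(0,\infty)$ and $\mu$ is small, then
$$
\sum w_i\sqrt{r_i^2+t_i\mu}=f(z)+\frac\mu2\tau(z)-\frac{\mu^2}8\sum\frac{w_it_i^2}{r_i^3}+O(|\mu|^3).\tag{3.5}
$$

i) First take $s=0$ and $z=z^\pm$. The left side of (3.5) is then $g_0(z^\pm)$. By (3.3), $\mp\mu\ge\alpha\varepsilon$ and $\mu=O(\varepsilon)$. Take $n$ so large that $f(z^\pm)\le c+\varepsilon^3$ and, in Case II, $|\tau(z^\pm)|\le\varepsilon^2$.

In Case I, the linear term of (3.5) is at most a fixed negative multiple of $\varepsilon$. In Case II it is $O(\varepsilon^3)$, and the quadratic term is at most a fixed negative multiple of $\varepsilon^2$. So in both cases $g_0(z^\pm)\le c-\gamma\varepsilon^k$ for some $\gamma>0$.

Next, (1.1) applied to $g_0$ gives
$$
g_s(z^\pm)\le g_0(z^\pm)-s\sum_iw_i\frac{\langle z^\pm,e\rangle-t_i\sin\varepsilon}{\|z^\pm-Ra_i\|}+O(s^2).
$$
By (3.3), the sum has sign $\pm$ and is bounded away from zero. Choosing $s_0$ small and decreasing $\gamma$ proves i).

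ii) The vector $\tilde a_i=a_i-t_i(1-\cos\varepsilon)e_0$ is orthogonal to $e$. With $h_i=s+t_i\sin\varepsilon$, the hypothesis gives
$$
\|z-Ra_i-se\|^2=\|z-\tilde a_i\|^2-2h_i\langle z,e\rangle+h_i^2\ge\|z-\tilde a_i\|^2.
$$
Since $\|\tilde a_i-a_i\|\le|t_i|\varepsilon^2/2$, we may take $K=\max|t_i|$.

iii) In Case I this follows from ii) for small $\varepsilon$.

In Case II, let $\theta>0$. By $(*)$, there is $\eta\in(0,1]$ such that every $z\in D$ with $f(z)\le c+\eta$ has $|\tau(z)|\le\theta$, and has all $r_i$ in a compact subinterval of $(0,\infty)$ that does not depend on $\theta$.

Let $z\in D\cap e^\perp$. If $f(z)>c+\eta$, then ii) gives $g_s(z)\ge c$ for small $\varepsilon$. Otherwise $\mu=O(\varepsilon^2+\varepsilon|s|)$, and (3.4) and (3.5) give
$$
g_s(z)\ge c-\tfrac12\theta|\mu|-O(\mu^2)\ge c-K'(\theta+\varepsilon)(\varepsilon^2+|s|),
$$
with $K'$ independent of $\theta$. Choose first $\theta$ and then $\varepsilon$ so small that $K'(\theta+\varepsilon)\le\gamma/2$. ∎

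### 3.2. Convexity of the constraint set

**Proposition 3.2.** *Let $a$ be admissible and let $C$ be a nonempty closed set satisfying* (U). *Then every minimizing sequence of $f_a$ on $C$ converges.*

**Proof.** Suppose that an escaping sequence exists, and use the construction of Section 3.1. Choose $\rho\in(0,s_0]$ with
$$
\Lambda(a)\cap[c-3\rho,c)=\emptyset.
$$
In the exceptional case, use (3.2) to arrange also that $f\ge c+3\rho$ on $D\cap D^\circ$, and fix $\lambda\in(0,1/2]$ with $\lambda\|z_n^+-z^\circ\|<2\rho$ for all $n$.

Now take $\varepsilon$ small and then $n$ large, so that Lemma 3.1 holds and
$$
\varepsilon\max|t_i|\le\rho,\qquad K\varepsilon^2<\gamma\rho.
$$
In the exceptional case, require also that $\varepsilon\max|t_i|<\lambda\beta$ and $f(z^+)<c+\lambda\beta$.

Put $b=Ra$ and
$$
U=\big\{u\in H\ \big|\ \|u\|<2\rho,\ \ \min\big(f_{b+u}(z^+),f_{b+u}(z^-)\big)<c\big\}.
$$
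By Lemma 3.1 i), $U$ is the union of two convex open sets containing $0$, so it is connected. It also contains the segment $J=\{se\mid|s|\le\rho\}$. For $u\in U$ we have $|f_{b+u}-f|\le3\rho$, and hence
$$
V_C(b+u)\in[c-3\rho,c),\qquad V_C(b+u)\notin\Lambda(b).\tag{3.6}
$$

*Step 1: $V_D(b+u)=V_C(b+u)$ for all $u\in U$.*

Only the exceptional case needs proof. Put $v=z^+-z^\circ$. For $z\in D^\circ$, (3.1) gives $f(z+v/2)\le c-\beta$. By convexity,
$$
f(z-\lambda v)\ge f(z)+2\lambda\big(f(z)-f(z+v/2)\big)\ge c+2\lambda\beta,
$$
whereas
$$
f(z^+-\lambda v)\le(1-2\lambda)f(z^+)+2\lambda(c-2\beta)\le c-3\lambda\beta.
$$
Replacing $a$ by $b$ changes these values by less than $\lambda\beta$. So $\lambda v\in U$ and $V_{D^\circ}(b+\lambda v)>c>V_D(b+\lambda v)$.

Suppose that $V_{D^\circ}(b+u)<V_D(b+u)$ somewhere in $U$. By (3.6) and Proposition 2.4, some $S_C(b+u)$ with $u\in U$ meets both $D$ and $D^\circ$. By (U), its only point lies in $D\cap D^\circ$. But $f_{b+u}\ge c$ on that set, contrary to (3.6). This proves Step 1.

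*Step 2: two distinct solutions.*

Put $D_\pm=\{z\in D\mid\pm\langle z,e\rangle\ge0\}$, so that $z^\pm\in D_\pm$. Since $|t_i\sin\varepsilon|\le\rho$, parts i) and ii) of Lemma 3.1 give
$$
V_{D_\mp}(b\pm\rho e)\ge c-K\varepsilon^2>c-\gamma\rho\ge V_{D_\pm}(b\pm\rho e).
$$
Thus $V_{D_+}(b+u)-V_{D_-}(b+u)$ has opposite signs at the endpoints of $J$. By parts i) and iii),
$$
\inf_{D\cap e^\perp}f_{b+u}\ge V_D(b+u)+\tfrac12\gamma\varepsilon^k\qquad(u\in J).
$$
By Remark 1.1(a), there is a convex open neighborhood $U'\subset U$ of $J$ such that $S_D(b+u)$ misses $e^\perp$ for all $u\in U'$.

By Step 1 and (3.6), Proposition 2.4 applies to $D_\pm$ on $U'$. It gives $u\in U'$ for which $S_D(b+u)$ meets both $D_+$ and $D_-$. The two points are distinct because $D_+\cap D_-\subset e^\perp$. They belong to $S_C(b+u)$ by Step 1. This contradicts (U).

So no escaping sequence exists. Every subsequence of a minimizing sequence therefore has a further subsequence converging to the unique solution, and the whole sequence converges. ∎

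We can now prove the main theorem.

**Theorem 3.3.** *Fix positive weights and an admissible configuration $a$, for instance any non-collinear one. For a nonempty set $C\subset H$, the following are equivalent:*

i) *$C$ is closed and convex;*

ii) *(FTW) has exactly one solution for every congruent copy of $a$;*

iii) *$C$ is closed, and (FTW) has at most one solution for every congruent copy of $a$.*

**Proof.** i) ⇒ ii). Congruent copies of $a$ are admissible. By (2.1), minimizing sequences are Cauchy and the solution is unique.

ii) ⇒ iii). Let $x\in\overline C$. Translate $a$ so that its unconstrained minimizer is $x$. The infimum over $C$ then equals the unconstrained minimum, which is attained only at $x$. So $x\in C$.

iii) ⇒ i). Apply Proposition 3.2 to every translate of $a$, and then apply Proposition 2.2. ∎

Two remarks show that the hypotheses are needed when $\dim H=\infty$.

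**Remark 3.4** (Admissibility is necessary). If $f_a$ has several minimizers on $H$, then $C=H$ satisfies i) but neither ii) nor iii).

If all anchors coincide, ii) does not imply i), by [13]. That iii) does not imply i) goes back to Klee [8], and we include a short example. For an orthonormal sequence $(v_n)$, put
$$
Q(x)=\sum_{n\ge1}(1-2^{-n})\langle x,v_n\rangle^2,\qquad C_0=\{Q\ge1\}.
$$
The set $C_0$ is closed and nonconvex. A nearest point $x$ to $p\notin C_0$ satisfies $Q(x)=1$ and maximizes $Q$ on the sphere through $x$ centered at $p$. Hence $\nabla Q(x)=2\mu(x-p)$ for some $\mu$, and every $z$ on that sphere satisfies
$$
0\ge Q(z)-Q(x)=Q(z-x)-\mu\|z-x\|^2.
$$
The multiples of the vectors $z-x$ are dense in $H$, so $\mu\ge1$. The right side is then negative for $z\ne x$. Thus $x$ is the only nearest point.

**Remark 3.5** (Rotations are necessary). Let $a$ be admissible, and let $E$ be the span of the differences $a_i-a_j$. Construct $C_0$ as above inside $E^\perp$, and put $C=E+C_0$. This set is closed and nonconvex.

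The anchors of $b=\lambda a+u$, with $\lambda\ne0$, have a common component $p$ in $E^\perp$. For fixed $x\in E$ and variable $y\in E^\perp$, the value $f_b(x+y)$ is a strictly increasing function of $\|y-p\|$. So the $E^\perp$-component of any solution is the unique nearest point of $C_0$ to $p$. Its $E$-component is then unique by (2.1). Hence every translate of every dilate of $a$ has at most one solution in $C$, whereas by Theorem 3.3 some rotated copy has at least two.

## References

[1] E. Asplund, Čebyšev sets in Hilbert space, *Trans. Amer. Math. Soc.* 144 (1969), 235–240.

[2] V. S. Balaganskii and L. P. Vlasov, The problem of convexity of Chebyshev sets, *Russian Math. Surveys* 51 (1996), 1127–1190.

[3] A. Beck and S. Sabach, Weiszfeld's method: old and new results, *J. Optim. Theory Appl.* 164 (2015), 1–40.

[4] P. A. Borodin, Convexity of 2-Chebyshev sets in Hilbert space, *Vestnik Moskov. Univ. Ser. 1. Mat. Mekh.* (2008), no. 3, 16–19.

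[5] P. A. Borodin, On the convexity of $N$-Chebyshev sets, *Izv. Math.* 75 (2011), 889–914.

[6] N. V. Efimov and S. B. Stechkin, Approximative compactness and Chebyshev sets, *Dokl. Akad. Nauk SSSR* 140 (1961), 522–524.

[7] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.

[8] V. Klee, Remarks on nearest points in normed linear spaces, *Proc. Colloquium on Convexity (Copenhagen, 1965)*, 1967, 168–176.

[9] H. W. Kuhn, A note on Fermat's problem, *Math. Programming* 4 (1973), 98–107.

[10] S. D. Nguyen, Constrained Fermat-Torricelli-Weber problem in real Hilbert spaces, arXiv:1806.04296 (2018).

[11] C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236 (1978), 171–176.

[12] E. Weiszfeld, Sur le point pour lequel la somme des distances de $n$ points donnés est minimum, *Tôhoku Math. J.* 43 (1937), 355–386.

[13] *Nonconvex Chebyshev sets in real Hilbert spaces*, preprint, arXiv:2612.13653 (2026).
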